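# Scaling an EMA at Any Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

When the batch size is multiplied by $\kappa$, the momentum $\rho$ of a model Exponential Moving Average (EMA) should be replaced by $\rho^\kappa$. Busbridge et al. (2023) justified this rule by showing that Stochastic Gradient Descent (SGD) with a model EMA and learning rate $\eta$ is within weak error $c\eta$ of a Stochastic Differential Equation (SDE). Their constant depends on the time horizon and on $(1-\rho)/\eta$. We prove a first-order bound whose constant is independent of the momentum, with the EMA allowed to enter both the loss and the gradient noise. For non-convex dissipative losses with non-degenerate noise, the bound extends to any fixed number of EMA memory lengths, however long these are. If the feedback from the EMA is also weak, it holds for all time. We then bound the error of every momentum scaling rule and prove a matching lower bound. For smooth coefficients, our theorem also answers a question of Bréhier (2022) on Langevin dynamics with small mass, raising the uniform weak order from $1/2$ to $1$.

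## 1 Introduction

Training recipes are usually tuned at one batch size and reused at another. For SGD, this is done by keeping the learning rate proportional to the batch size (Goyal et al., 2017). Many recipes also maintain a running average of the weights, either for inference or as a *teacher* that supplies targets to the trained *student* (Grill et al., 2020).

**Definition 1.1 (EMA Update).** Given student parameters $\theta_k$ and a momentum $\rho\in(0,1)$, the model EMA evolves as $\zeta_{k+1}=\rho\zeta_k+(1-\rho)\theta_k$.

**Definition 1.2 (EMA Scaling Rule; Busbridge et al., 2023).** To move SGD from batch size $B$ to $\kappa B$, replace $(\eta,\rho)$ by $(\kappa\eta,\rho^\kappa)$.

Theorem 2.1 of Busbridge et al. (2023) supports this rule in the limit $\eta\to0$, over $T/\eta$ steps, with $T$ and $\beta_0=(1-\rho)/\eta$ fixed. It gives no control as $\beta_0\to\infty$. As $\beta_0\to0$, it covers only a period in which the EMA barely moves. Both extremes are relevant: their experiments include the nominal values $\beta_0=100$ and $\beta_0=2.5\times10^{-4}$. Our contributions are as follows.

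1. We prove an $O(\eta)$ SDE approximation that is uniform over all $\rho\in(0,1)$ and allows the batch size to change during training (Theorem 2.1, regime (i)).
2. For a mixing student, with no convexity assumption, we extend the horizon to $T\max\{1/\eta,\,1/(1-\rho)\}$ steps, and to all steps under weak feedback (regimes (ii) and (iii)). The growth rate of our bound has the correct order (Proposition 3.2).
3. We determine the worst-case error of an arbitrary choice of scaled momentum, up to constants (Corollary 2.1.1 and Theorem 3.1).
4. We obtain weak order one, uniformly in the mass, for the exponential Langevin integrator (Corollary 3.3).

Proofs are in Appendices B and C, and limitations in Appendix A.

## 2 The EMA Scaling Rule at any momentum

### 2.1 Background and an informal discussion

Write $x=(\theta,\zeta)\in\mathbb R^{2d}$. Let the loss be $f(x)$, and let the minibatch gradient have covariance $\sigma^2\Sigma(x)$ with $\sigma^2\propto1/B$. Linear learning rate scaling preserves $\sigma_0=\sigma\sqrt\eta$. Set
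$$b=-\nabla_\theta f,\qquad s=\sigma_0\Sigma^{1/2},\qquad a=ss^\top .$$
The proofs allow $b$ to be any vector field and $s$ any $d\times d$ matrix field.

Fix a *rate* $\beta>0$ and deterministic step sizes $\eta_k\in(0,\eta]$. With $t_k=\sum_{j<k}\eta_j$ and $\rho_k=e^{-\beta\eta_k}$, we study
$$\theta_{k+1}=\theta_k+\eta_kb(x_k)+\sqrt{\eta_k}\,\xi_k,\qquad \zeta_{k+1}=\rho_k\zeta_k+(1-\rho_k)\tilde\theta_k, \tag{1}$$
where $\xi_k$ is the rescaled gradient noise. Definition 1.1 has $\tilde\theta_k=\theta_k$, while Grill et al. (2020) use $\tilde\theta_k=\theta_{k+1}$.

A run with constant $(\eta,\rho)$ has rate $\beta=\eta^{-1}\log(1/\rho)$, which Definition 1.2 preserves exactly. Varying $\eta_k$ therefore describes a varying batch size, called Progressive Scaling by Busbridge et al. We compare (1) with
$$d\Theta_t=b(X_t)\,dt+s(X_t)\,dW_t,\qquad dZ_t=\beta(\Theta_t-Z_t)\,dt, \tag{2}$$
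where $X=(\Theta,Z)$ starts from the same deterministic point $x_0$. We call $\tau=1/\beta$ the *memory* and $y=\theta-\zeta$ the *gap*.

For a fast teacher, the gap has size about $\sqrt{\tau+\eta}$, and the teacher moves by $(1-\rho)y$ in one step. Bounding the effect of this move in absolute value gives a total error of order $(1-\rho)\sqrt{\tau+\eta}$, which can be as large as $\sqrt\eta$. We recover order one by showing that the *correlation* of the gap with a smooth function is only $O(\tau+\eta)$ after an initial transient.

For a slow teacher, the usual bound grows like $e^{Ct}$, which is useless at $t=\tau$. However, a mixing student forgets a perturbation in time $O(1)$, and passes only a fraction $O(\beta)$ of it to the teacher. Errors should therefore grow at rate $O(\beta)$. We prove this for four derivatives of the transition semigroup.

### 2.2 Uniform guarantees through stochastic differential equations

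Let $\mathbb E_k$ denote expectation given the history before step $k$. The variables $\xi_k$ and $\tilde\theta_k$ are revealed at step $k$.

**Assumption 1 (Regularity).** There are constants $K$ and $(K_q)_{q\ge2}$ such that:

- **(a)** $b$ and $s$ are $C^5$ and $K$-Lipschitz, and their derivatives of orders $0$ to $4$ are bounded by $K(1+|x|)^K$.
- **(b)** $\mathbb E_k\xi_k=0$, $\ \mathbb E_k\xi_k\xi_k^\top=a(x_k)$, $\ |\mathbb E_k\xi_k^{\otimes3}|\le K\sqrt{\eta_k}(1+|x_k|)^K$, and $\mathbb E_k|\xi_k|^q\le K_q(1+|x_k|)^q$.
- **(c)** $|\mathbb E_k\tilde\theta_k-\theta_k|\le K\eta_k(1+|x_k|)$ and $\mathbb E_k|\tilde\theta_k-\theta_k|^q\le K_q\eta_k^{q/2}(1+|x_k|)^q$.

Parts (a) and (b) follow the smoothness, low skewness and moment conditions of Malladi et al. (2022). They imply (c), with larger constants, for both choices of $\tilde\theta_k$ above.

**Assumption 2 (Mixing student).** The matrix $s$ and the derivatives of $b,s$ of orders $1$ to $4$ are bounded by $K$, and $\mathbb E_k|\xi_k|^q\le K_q$. There are $\lambda,\mu>0$ such that $a\succeq2\lambda I$ and
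$$\langle b(\theta,\zeta)-b(\theta',\zeta),\theta-\theta'\rangle\le K-\mu|\theta-\theta'|^2\quad\text{for all }\theta,\theta',\zeta .$$

The last condition holds for any loss with bounded gradient once weight decay is added. Under Assumption 2, the *feedback strength* $\ell\le K$ is the largest supremum norm of a partial derivative of $b$ or $s$, of order at most $4$, that involves $\zeta$. Polyak-Ruppert averaging, where the EMA does not affect training, has $\ell=0$.

Let $G^4$ be the class of $C^4$ functions whose derivatives up to order $4$ grow at most polynomially. We distinguish three regimes.

| Regime | Hypotheses | Test function $g$ | Growth rate $\nu$ |
|---|---|---|---|
| (i) | Assumption 1 | $g\in G^4$ | $1$ |
| (ii) | Assumptions 1 and 2 | $C^4$, with bounded derivatives of orders $1$ to $4$ | $\min(1,\beta)$ |
| (iii) | Assumptions 1 and 2, and $\ell\le\ell_0$ | as in (ii) | $0$ |

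**Theorem 2.1 (SDE for SGD + EMA at any momentum).** There are $\eta_0,\ell_0\in(0,1]$, depending only on $d$ and the constants in the assumptions, such that in each regime, for all $\eta\le\eta_0$, all $\beta>0$ and all $k\ge0$,
$$\big|\mathbb Eg(X_{t_k})-\mathbb Eg(x_k)\big|\le Ce^{C\nu t_k}\,\eta .$$
The constant $C$ depends only on those same quantities, on $g$, and on an upper bound for $|x_0|$. In regime (i) one can take $\eta_0=1$.

With constant steps, regime (ii) has $\nu t_k\le2k\min(\eta,1-\rho)$. This gives the horizon stated in the introduction.

To compare different momenta, define
$$D(\tau,\hat\tau)=\frac{|\tau-\hat\tau|}{1+\tau+\hat\tau}.$$

**Corollary 2.1.1 (Error of any scaling rule).** Let $x_k$ and $\hat x_j$ be runs from $x_0$ with hyperparameters $(\eta,\rho)$ and $(\kappa\eta,\hat\rho)$, where $\kappa\ge1$ and $\kappa\eta\le\eta_0$. Suppose both satisfy the hypotheses of one regime with the same $b,s$. Let $\tau,\hat\tau$ be their memories, and compute $\nu$ from the larger rate. Then, for $j=\lfloor k/\kappa\rfloor$,
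$$|\mathbb Eg(\hat x_j)-\mathbb Eg(x_k)|\le Ce^{C\nu k\eta}\Big[\kappa\eta+D(\tau,\hat\tau)+|y_0|\big(|\hat\rho^{\,j}-\rho^{\kappa j}|+|\rho^{\kappa j}-\rho^k|\big)\Big],$$
with $C$ independent of $\eta,\kappa,\rho,\hat\rho$ and $k$.

Under the EMA Scaling Rule, the bracket equals $\kappa\eta$ at the common times $k=\kappa j$. If $\zeta_0=\theta_0$, it equals $\kappa\eta$ at all times.

**Corollary 2.1.2 (The SDE of Busbridge et al.).** In the setting of Theorem 2.1 with constant steps, let $X^0$ solve (2) with rate $\beta_0=(1-\rho)/\eta$. Then
$$|\mathbb Eg(X^0_{k\eta})-\mathbb Eg(x_k)|\le Ce^{C\nu k\eta}\big(\eta+|y_0|(1-\rho)\big).$$

Fixing $\beta_0$ and $T$ recovers their bound. The second term cannot be omitted: for $b=s=0$, the two teachers differ by $|y_0|(e^{-(1-\rho)}-\rho)$ after one step, whatever $\eta$ is.

## 3 Examples

In Sections 3.1 and 3.2 we take $d=1$, $s=1$, standard Gaussian noise and $\tilde\theta_k=\theta_k$.

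### 3.1 Polyak-Ruppert averaging on a noisy parabola

Corollary 2.1.1 is attained on a quadratic loss, simultaneously for all pairs of momenta.

**Theorem 3.1 (Matching lower bound).** Let $f=\theta^2/2$, $\theta_0=1$ and $\zeta_0\in[1,2]$. Let $\kappa\ge2$ be an integer with $\kappa\eta\le\min(\eta_0,1/2)$. For all $\rho,\hat\rho\in(0,1)$, up to absolute constants,
$$\sup_{j\ge0}|\mathbb E\hat x_j-\mathbb Ex_{\kappa j}|\ \asymp\ \kappa\eta+D(\tau,\hat\tau)+|y_0|\sup_{j\ge0}|\hat\rho^{\,j}-\rho^{\kappa j}| .$$

This has three consequences.

- No choice of $\hat\rho$ improves on the order $\kappa\eta$ achieved by $\rho^\kappa$.
- If $\zeta_0=\theta_0$, leaving the momentum unscaled gives $\hat\tau=\kappa\tau$ and an error of order $\kappa\eta+\min(1,\kappa\tau)$. Rescaling improves the order precisely when the memory spans many steps.
- If $\zeta_0\ne\theta_0$, then $\rho^\kappa$ is the only rule $\hat\rho(\rho,\kappa)$ whose error vanishes as $\eta\to0$ at each fixed $\rho$. In particular, the linearized rule $1-\kappa(1-\rho)$ fails. An analysis at fixed $\beta_0$ gives both rules the same guarantee.

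### 3.2 A self-reinforcing teacher

Under strong feedback, the error does grow at a rate of order $\min(1,\beta)$. Some restriction on $\ell$ is therefore necessary in regime (iii).

**Proposition 3.2.** Let $f=(\theta-2\zeta)^2/2$ and $x_0=(1,1)$, so that regime (ii) applies. For every $\beta>0$, every constant step $\eta\le1$, and all sufficiently large $k$,
$$\mathbb EZ_{k\eta}-\mathbb E\zeta_k\ge\tfrac14e^{\min(1,\beta)k\eta/3}.$$

### 3.3 Langevin dynamics with small mass

Consider
$$dq=\varepsilon^{-1}p\,dt,\qquad dp=-\varepsilon^{-2}p\,dt+\varepsilon^{-1}b(q)\,dt+\varepsilon^{-1}s(q)\,dW .$$
The exponential integrator freezes $b(q)$ and $s(q)$ on each step of length $\eta$ and solves the resulting linear equation exactly. For $C^3$ data, Bréhier (2022, Theorem 3.3) proved weak order $1/2$ uniformly in $\varepsilon$, and left order one open. We obtain order one under additional smoothness.

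**Corollary 3.3.** Let $b,s$ satisfy Assumption 1(a), let $g\in G^4$, and let the initial data be bounded uniformly in $\varepsilon\in(0,\varepsilon_0)$. For each $T$ there is $C$ such that, for $\eta\le1$, the exponential integrator satisfies
$$\sup_{\varepsilon\in(0,\varepsilon_0)}\ \max_{k\le T/\eta}|\mathbb Eg(q_k)-\mathbb Eg(q(k\eta))|\le C\eta .$$

## 4 Related work

**Scaling rules from SDEs.** Li et al. (2019) developed the weak approximation theory of SGD. Malladi et al. (2022) used it to prove scaling rules for adaptive optimizers, with errors linear in $\kappa$. The EMA Scaling Rule, the form of (2) and the noisy parabola example come from Busbridge et al. (2023). These results fix the limiting SDE and the horizon, whereas ours is uniform over the family (2).

**Long horizons.** Feng et al. (2019) and Li and Wang (2022) approximate SGD uniformly in time under convexity conditions. Crisan et al. (2019) derive time-uniform Euler estimates from decay of semigroup derivatives. Pagès and Panloup (2020) treat elliptic diffusions with multiplicative noise. We follow the same general route, but (2) has no noise in $\zeta$, and its relaxation time diverges as $\beta\to0$.

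**Two time scales.** The closest work on a fast teacher is Bréhier (2022), whose equation is (2) with coefficients depending only on $\zeta$. Lamouri et al. (2026) and Madhusudanarao and Singh (2026) study the bias of nonlinear two-timescale recursions around an equilibrium. We compare laws along the trajectory, and the student may have many local minima.

**Proof techniques.** We use the telescoping argument of Talay and Tubaro (1990). Lemma B.2 is an elementary relative of the duality argument of Clément et al. (2006) for delay equations. The contraction in Lemma B.4 is the known reflection coupling argument (Priola and Wang, 2006; Eberle, 2016). Identity (10) adapts the formula of Elworthy and Li (1994), with a small remainder in the spirit of Hairer and Mattingly (2006).

## 5 Conclusion

SGD with a model EMA has a first-order SDE approximation whose accuracy does not depend on the momentum. For a mixing student, errors accumulate on the teacher's time scale, and they remain bounded under weak feedback. Over these horizons the EMA Scaling Rule has error $O(\kappa\eta)$, and no other choice of momentum has a better worst-case order.

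## Appendix A. Limitations

Busbridge et al. (2023) list fewer hypotheses than Assumption 1, but some addition is necessary even at fixed $\beta_0$. For example, take $b=0$, $s=1$, $\theta_0=0$ and i.i.d. noise with a fixed nonzero third moment. Then $\mathbb E\theta_k^3=t_k\sqrt\eta\,\mathbb E\xi_0^3$, whereas $\mathbb E\Theta_t^3=0$. We also ask for more derivatives than they state, in particular four of $g$ instead of two. We do not claim that this smoothness is minimal.

Our constants depend on the dimension. In regimes (ii) and (iii) they can be exponentially large in the parameters of Assumption 2, and $\ell_0$ can be correspondingly small. We do not treat Adam, RMSProp or heavy-tailed noise.

## Appendix B. Proof of the approximation theorem

Write $\alpha_k=1-\rho_k\le\beta\eta_k$ and $\bar\beta=\min(1,\beta)$, and let $\|\cdot\|_q$ be the $L^q$ norm. The constants $C,c>0$ may change between lines. They never depend on $\beta$, the step sizes or the time, and they are uniform in $\ell\le K$. We write $C_T$ when dependence on a time $T$ is allowed.

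On a horizon $t$, the symbol $\Gamma$ denotes a quantity $Ce^{C\nu t}$, so products of $\Gamma$'s are again of this form. The symbol $w$ denotes a weight $(1+|x|)^p$ whose exponent may increase finitely many times. In regimes (ii) and (iii) the exponents depend only on $K$, so only moments up to a fixed order are needed.

### B.1 Moments and the gap

**Lemma B.1 (Moments).** Fix an even $q\ge2$. Then $\mathbb E|x_k|^q\le\Gamma$ for $t_k\le t$. In regimes (ii) and (iii), the thresholds $\eta_0,\ell_0$ may depend on $q$.

*Proof.* Let $p_k=\mathbb E|\theta_k|^q$, $\tilde p_k=\mathbb E|\tilde\theta_k|^q$ and $r_k=\max_{j\le k}\mathbb E|\zeta_j|^q$. We use
$$|\theta+v|^q\le|\theta|^q+q|\theta|^{q-2}\theta\cdot v+C(|\theta|^{q-2}|v|^2+|v|^q). \tag{3}$$
Together with Assumption 1 and convexity, this gives
$$\max(p_{k+1},\tilde p_k)\le p_k+C\eta_k(1+p_k+r_k),\qquad \mathbb E|\zeta_{k+1}|^q\le(1-\alpha_k)r_k+\alpha_k\tilde p_k .$$
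Thus $\max(1,p_k,r_k)$ grows by a factor at most $1+C\eta_k$ per step. This proves the bound $Ce^{Ct}$.

Under Assumption 2, $\theta\cdot b\le-\frac\mu2|\theta|^2+C(1+\ell|\zeta|)^2$ and $|b|\le C(1+|\theta|+\ell|\zeta|)$. For small $\eta_0$, (3) and Young's inequality give
$$p_{k+1}\le(1-c\eta_k)p_k+C\eta_k(1+\ell^qr_k).$$
Since $r_k$ is nondecreasing, $p_k\le p_0+C(1+\ell^qr_k)$. Hence $\tilde p_k\le C'(1+p_0+(\ell^q+\eta)r_k)$, with $C'$ independent of $x_0$.

It follows that $1+r_{k+1}\le(1+C\alpha_k)(1+r_k)$, which gives the bound $Ce^{C\beta t}$ and settles regime (ii). If $C'(\ell^q+\eta)\le1/2$, induction gives $r_k\le\max\{r_0,2C'(1+p_0)\}$, which settles regime (iii). ∎

**Lemma B.2 (Cancellation in the gap).** If $\Psi:\mathbb R^{2d}\to\mathbb R^d$ is $C^1$ and $|\Psi|+|\nabla\Psi|\le w$, then for $t_k\le t$,
$$|\mathbb E[y_k\cdot\Psi(x_k)]|\le\Gamma\big(\min(1,\tau)+\eta+|y_0|e^{-\beta t_k}\big).$$

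*Proof.* For $\tau\ge1$ this follows from Lemma B.1. Otherwise, set $\pi_j=\int_{t_j}^{t_{j+1}}\beta e^{-\beta(t_k-r)}dr$. Unrolling (1) gives
$$y_k-e^{-\beta t_k}y_0=e^{-\beta t_k}(\theta_k-\theta_0)+\sum_{j<k}\pi_j(\theta_k-\tilde\theta_j).$$
The right side is a convex combination of differences $\delta$. Each has a starting index $j$ (equal to $0$ for the first term) and a lag $h=t_k-t_j$. The weighted mean lag is at most $\int_0^\infty\beta e^{-\beta v}(v+\eta)\,dv=\tau+\eta$.

By Assumption 1 and Lemma B.1, $\|\mathbb E_j\delta\|_2\le\Gamma h$. Also $\|\delta\|_4+\|\theta_k-\theta_j\|_4\le\Gamma\sqrt h$, by Burkholder's inequality if $h\le1$ and by the moment bound if $h>1$. With $H(\theta)=\Psi(\theta,\theta)$, we obtain
$$|\mathbb E[\delta\cdot H(\theta_k)]|\le|\mathbb E[(\mathbb E_j\delta)\cdot H(\theta_j)]|+\mathbb E\big[|\delta|\,|H(\theta_k)-H(\theta_j)|\big]\le\Gamma h .$$
Averaging over the differences gives
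$$|\mathbb E[y_k\cdot H(\theta_k)]|+\|y_k\|_4^2\le\Gamma(\tau+\eta+|y_0|e^{-\beta t_k}).$$
Finally, $|\Psi(x)-H(\theta)|\le Cw|y|$, so replacing $H$ by $\Psi$ costs at most $\Gamma\|y_k\|_4^2$. ∎

Both lemmas also hold for $X_t$, with $\eta=0$. Indeed, take $\tilde\theta_k=\theta_k$, constant steps and $\sqrt\eta\,\xi_k=s(x_k)(W_{t_{k+1}}-W_{t_k})$. This is the Euler scheme for (2) with rate $(1-e^{-\beta\eta})/\eta$. At fixed $\beta$, it converges to $X$ in every $L^q$ as $\eta\to0$.

### B.2 The flow and the mixing of the student

Let $X_t$ now start from an arbitrary $x=(\theta,\zeta)$; constants in this subsection and the next do not depend on $x$. Put $Q_t\phi(x)=\mathbb E\phi(X_t)$. The generator is
$$L=b\cdot\nabla_\theta+\tfrac12a:\nabla_\theta^2+\beta y\cdot\nabla_\zeta ,$$
and the teacher satisfies
$$Z_t=e^{-\beta t}\zeta+\int_0^t\beta e^{-\beta(t-r)}\Theta_r\,dr. \tag{4}$$

For Lipschitz $C^5$ coefficients, $x\mapsto X_t$ is almost surely $C^4$, and its derivatives solve the formally differentiated equations (Protter, 2004, Section V.7). A multi-index $\gamma$ has *type* $(m,i)$ if it has order $m$ and exactly $i$ derivatives in $\theta$. We call it *pure* if $i=0$.

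**Lemma B.3 (Flow).** Let $q\ge2$ and $1\le|\gamma|\le4$. Under Assumption 1, $\|X_t\|_q\le Ce^{Ct}(1+|x|)$ and $\|\partial^\gamma X_t\|_q\le Ce^{Ct}w(x)$. If Assumption 2 also holds, then
$$\|\partial^\gamma\Theta_t\|_q+\bar\beta^{-1}\|\partial^\gamma(Z_t-e^{-\beta t}\zeta)\|_q\le Ce^{Ct},$$
with an additional factor $\ell$ on the right when $\gamma$ is pure.

*Proof.* By (4), including for $\gamma=0$,
$$\|\partial^\gamma(Z_t-e^{-\beta t}\zeta)\|_q\le(1-e^{-\beta t})\sup_{r\le t}\|\partial^\gamma\Theta_r\|_q ,$$
and $1-e^{-\beta t}\le\min\{1,(1+t)\bar\beta\}$.

The equation for $\Theta$ does not contain $\beta$, so linear growth and Gronwall's lemma bound $X_t$. The equation for $\partial^\gamma\Theta$ has coefficients $\nabla b\,\partial^\gamma X$ and $\nabla s\,\partial^\gamma X$, plus higher derivatives of $b,s$ multiplied by lower derivatives of $X$. Itô's formula for $|\partial^\gamma\Theta|^q$, Hölder's inequality and Gronwall's lemma give the bounds by induction on $|\gamma|$.

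If $\gamma$ is pure, then $\partial^\gamma\Theta_0=0$. Every term in its equation, other than those linear in $\partial^\gamma\Theta$, contains either a derivative of $b$ or $s$ involving $\zeta$, or a lower pure derivative of $\Theta$. The same induction therefore gives the factor $\ell$. ∎

These bounds justify differentiating expectations and stochastic integrals in $x$. In particular, if $\phi\in G^4$, then $Q_t\phi\in G^4$ and $\partial_tQ_t\phi=LQ_t\phi$.

**Lemma B.4 (Decorrelation).** Suppose Assumptions 1 and 2 hold. Let $M$ be a centered random variable determined by $(W_r)_{r\le1}$. For $T\ge1$ and $\chi\in C^1$ with bounded gradient,
$$|\mathbb E[\chi(X_T)M]|\le\|M\|_2\Big[(Ce^{-cT}+C_T\bar\beta\ell)\|\nabla_\theta\chi\|_\infty+C_T\bar\beta\|\nabla_\zeta\chi\|_\infty\Big].$$

*Proof.* Compare $X$ with an independent copy. Since $b$ is Lipschitz and $s$ is bounded, (4) and Gronwall's lemma give $\|\Theta_t-\mathbb E\Theta_t\|_2\le Ce^{Ct}$. With $z_t=\mathbb EZ_t$, (4) then gives $\|Z_t-z_t\|_2\le C_T\bar\beta$ for $t\le T$.

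Let $Y$ be the student driven by this deterministic teacher:
$$dY_t=b(Y_t,z_t)\,dt+s(Y_t,z_t)\,dW_t,\qquad Y_0=\theta .$$
Gronwall's lemma gives $\|Y_T-\Theta_T\|_2\le C_T\bar\beta\ell$. Replacing $\chi(X_T)$ by $\chi(Y_T,z_T)$ thus accounts for both $C_T$ terms.

By the Markov property, $\mathbb E[\chi(Y_T,z_T)M]=\mathbb E[H(Y_1)M]$, where $H(v)=\mathbb E[\chi(Y_T,z_T)\mid Y_1=v]$. As above, $\|Y_1-\mathbb EY_1\|_2\le C$. Since $M$ is centered, it suffices to show that $H$ has Lipschitz constant at most $Ce^{-cT}\|\nabla_\theta\chi\|_\infty$.

The matrix $\tilde s=(a-\lambda I)^{1/2}$ is Lipschitz, because $a$ is Lipschitz and $a-\lambda I\succeq\lambda I$. Replacing the noise of $Y$ by $\tilde s\,dW^1+\sqrt\lambda\,dW^2$, with independent Wiener processes, preserves its law. Start two copies at time $1$. Give them the same $W^1$, reflect $dW^2$ in the hyperplane orthogonal to their difference until they meet, and keep them equal afterwards.

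Before they meet, their distance $r_t$ has quadratic variation rate at least $4\lambda$. Its drift is at most $\min(Cr,\,C/r-\mu r)\le C_0-\mu r$, for some $C_0>0$. Put $p=C_0/\lambda$ and $R=2C_0/\mu$, and define $F$ by $F(0)=0$ and $F'(r)=1+e^{p(R-r)}$. Then $F$ is concave, $r\le F(r)\le Cr$, and
$$2\lambda F''+(C_0-\mu r)F'\le C_0(1-e^{p(R-r)})-\mu r\le-\mu r/2\le-cF .$$
Itô's formula with localization gives $\mathbb Er_T\le Ce^{-cT}r_1$, which proves the Lipschitz bound. ∎

### B.3 Derivatives of the semigroup

**Proposition B.5.** Let $u_t=Q_tg$. In regimes (i), (ii) and (iii), respectively, set
$$U(t)=Ce^{Ct},\qquad U(t)=C(e^{-ct}+\bar\beta e^{C\bar\beta t}),\qquad U(t)=C(e^{-ct}+\bar\beta e^{-c\bar\beta t}).$$
For suitable constants and $1\le|\gamma|\le4$,
$$|\partial^\gamma u_t|\le U(t)w\ \text{ if $\gamma$ is not pure},\qquad \bar\beta|\partial^\gamma u_t|\le U(t)w\ \text{ if $\gamma$ is pure}. \tag{5}$$
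Moreover,
$$|\nabla_\zeta u_t|+|\nabla\nabla_\zeta u_t|\le C\big(\tau U(t)+e^{-\beta t}\big)w. \tag{6}$$

In every regime, $U$ satisfies
$$\sup_{r\le t}U(r)+\int_0^tU(r)\,dr\le\Gamma,\qquad U(r')\le CU(r)\ \text{ for }|r-r'|\le1. \tag{7}$$

*Proof.* In regime (i), (5) follows from Lemma B.3. Steps 1 to 3 prove (5) in the other regimes, and Step 4 proves (6).

**Step 1: chain rule estimates.** Let $\phi\in C^4$ have bounded derivatives of orders $1$ to $4$. Let $[\phi]_{m,i}$ be the largest supremum norm of a derivative of type $(m,i)$. Define
$$S(\phi)=\sum_{1\le i\le m\le4}[\phi]_{m,i},\qquad P(\phi)=\max_{1\le m\le4}[\phi]_{m,0},$$
$$N_{m,i}(\phi)=\sum_{n=1}^m\Big(\sum_{j\le i}[\phi]_{n,j}+\ell\sum_{j>i}[\phi]_{n,j}\Big),$$
where $0\le j\le n$. Order the ten types in $S$ lexicographically. Let $S_{<(m,i)}$ be the sum over those preceding $(m,i)$, and $S_m$ the sum over those of order at most $m$.

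The derivative $\partial^\gamma(\phi(X_t))$ is a sum over partitions of $\gamma$ into blocks, each block differentiating one component of $\Theta_t$ or $Z_t$. Let $\gamma$ have type $(m,i)$ with $m\ge1$. If more than $i$ blocks fall on $\Theta_t$, one of them is pure and contributes a factor $\ell$ by Lemma B.3. Hence, for $t\le T$,
$$\|\partial^\gamma(\phi(X_t))\|_2\le C_TN_{m,i}(\phi),\qquad N_{m,i}(Q_t\phi)\le C_TN_{m,i}(\phi). \tag{8}$$
The second bound follows from the first and $\ell\le K$.

Next, split $Z_t$ into $e^{-\beta t}\zeta$ and its remainder, and separate the term in which every block falls on $e^{-\beta t}\zeta$. Lemma B.3 gives
$$\partial^\gamma(\phi(X_t))=\mathbf 1_{\{\gamma\text{ pure}\}}e^{-m\beta t}(\partial^\gamma\phi)(X_t)+R_\gamma,\qquad \|R_\gamma\|_2\le C_T\big(S_m(\phi)+\bar\beta P(\phi)\big). \tag{9}$$
For pure $\gamma$, the bound on $R_\gamma$ has an additional factor $\ell$. Formula (9) also holds for $\gamma=0$, with $R_0=0$.

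**Step 2: removing one student derivative.** Let $T\ge1$ and $\phi_t=Q_{T-t}\phi$. Let $\partial$ be the derivative in one coordinate of $\theta$, and put
$$M=\int_0^1\big(s(X_t)^{-1}\partial\Theta_t\big)\cdot dW_t .$$
Itô's formula gives $\phi(X_T)=Q_T\phi(x)+\int_0^T\nabla_\theta\phi_t(X_t)\cdot s(X_t)\,dW_t$. By the Itô isometry,
$$\mathbb E[\phi(X_T)M]=\int_0^1\mathbb E[\nabla_\theta\phi_t(X_t)\cdot\partial\Theta_t]\,dt .$$
Since $\partial Q_T\phi=\mathbb E[\nabla\phi_t(X_t)\cdot\partial X_t]$ for every $t\le1$, we obtain
$$\partial Q_T\phi=\mathbb E[\phi(X_T)M]+\int_0^1\mathbb E[\nabla_\zeta\phi_t(X_t)\cdot\partial Z_t]\,dt. \tag{10}$$
To estimate a derivative of type $(m,i)$ with $i\ge1$, apply a derivative of type $(m-1,i-1)$ to (10) and use Leibniz's rule.

In the integral, $\partial Z_t$ and its derivatives are $O(\bar\beta)$ in $L^2$. Apply (8) first to the components of $\nabla_\zeta\phi_t$, and then to $\phi_t=Q_{T-t}\phi$. The integral contributes at most
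$$C\bar\beta\sup_{t\le1}N_{m,i-1}(\phi_t)\le C_T\bar\beta N_{m,i-1}(\phi)\le C_T\bar\beta\big(S_{<(m,i)}+P+\ell S\big)(\phi).$$

The first term of (10) produces terms $\mathbb E[\partial^{\gamma_1}(\phi(X_T))\,\partial^{\gamma_2}M]$ with $|\gamma_1|+|\gamma_2|=m-1$. The matrix $s^{-1}$ and its derivatives up to order $3$ are bounded. So each $\partial^{\gamma_2}M$ is centered, is determined by $(W_r)_{r\le1}$, and has $L^2$ norm bounded *independently of $T$*.

Insert (9). The remainder contributes at most $C_T(S_{m-1}+\bar\beta P)(\phi)$. If $\gamma_1$ is pure, apply Lemma B.4 to the leading term, with $\chi=\partial^{\gamma_1}\phi$. Here $\|\nabla_\zeta\chi\|_\infty\le CP(\phi)$ and $\|\nabla_\theta\chi\|_\infty\le C[\phi]_{|\gamma_1|+1,1}$. The type $(|\gamma_1|+1,1)$ equals or precedes $(m,i)$. Altogether,
$$[Q_T\phi]_{m,i}\le Ce^{-cT}[\phi]_{m,i}+C_T\big(S_{<(m,i)}+\bar\beta P+\bar\beta\ell S\big)(\phi). \tag{11}$$

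**Step 3: iteration.** Fix $T$ so that $Ce^{-cT}\le1/8$ in (11). Choose $\omega\in(0,1)$ with $C_T\omega/(1-\omega)\le1/8$. Let $\tilde S$ be the sum $S$ with its $n$th term weighted by $\omega^n$. This is equivalent to $S$, and the terms $S_{<(m,i)}$ contribute at most $\tilde S/8$ to the weighted sum of (11).

Using also (9) for pure $\gamma$, and $e^{-\beta T}\le1-\bar\beta/2$, we find a constant $C_1$, independent of $\phi$, such that
$$\begin{aligned}
\tilde S(Q_T\phi)&\le(\tfrac14+C_1\bar\beta\ell)\,\tilde S(\phi)+C_1\bar\beta\,P(\phi),\\
P(Q_T\phi)&\le(1-\tfrac{\bar\beta}2+C_1\bar\beta\ell)\,P(\phi)+C_1\ell\,\tilde S(\phi).
\end{aligned}$$
Set $C_2=C_1+4C_1^2$ and require $\ell_0\le1/(8C_2)$.

If $C_1\bar\beta\ell>1/4$, then we are not in regime (iii), and $\bar\beta>1/(4C_1K)$. The bound $Ce^{Ct}$ from Lemma B.3 then already has the form required in regime (ii).

Otherwise, the two inequalities give
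$$(P+4C_1\ell\tilde S)(Q_T\phi)\le\Lambda\,(P+4C_1\ell\tilde S)(\phi),\qquad \Lambda=1-\tfrac{\bar\beta}4+C_2\bar\beta\ell\ge\tfrac34 .$$
Therefore $P(u_{nT})\le C\Lambda^n$ and $\tilde S(u_{(n+1)T})\le\frac12\tilde S(u_{nT})+C\bar\beta\Lambda^n$. Summing this recursion gives
$$(S+\bar\beta P)(u_{nT})\le C(2^{-n}+\bar\beta\Lambda^n).$$
We always have $\Lambda\le e^{C\bar\beta}$, and in regime (iii) we have $\Lambda\le e^{-\bar\beta/8}$. By (9), applying $Q_r$ with $r\le T$ increases $S+\bar\beta P$ by at most a constant factor. This proves (5).

**Step 4: a fast teacher.** For $\beta\le1$, (6) follows from (5). Let $\beta>1$, and let $\partial$ now be the derivative in one coordinate of $\zeta$. With $L'=\partial b\cdot\nabla_\theta+\frac12\partial a:\nabla_\theta^2$, the function $v_t=\partial Q_t\phi$ solves $\partial_tv_t=Lv_t-\beta v_t+L'Q_t\phi$. Itô's formula gives
$$\partial Q_t\phi=e^{-\beta t}Q_t\partial\phi+\int_0^te^{-\beta r}Q_r(L'Q_{t-r}\phi)\,dr .$$
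Suppose the derivatives of $\phi$ of orders $1$ to $4$ are bounded by $Aw$. By Lemma B.3, for $t\le1$ the right side and its gradient are bounded by $CA(e^{-\beta t}+\tau)w$.

For $t\le1$, take $\phi=g$. For $t>1$, apply this estimate at time $1$ to $\phi=u_{t-1}$, and use (5), (7) and $e^{-\beta}\le\tau$. ∎

### B.4 The one-step error and its sum

**Lemma B.6 (One step).** Let $\phi\in G^4$. Suppose its non-pure derivatives of order at most $4$ are bounded by $Aw$, and $|\nabla_\zeta\phi|+|\nabla\nabla_\zeta\phi|\le Vw$. Then, for $t_k\le t$,
$$|\mathbb E[Q_{\eta_k}\phi(x_k)-\phi(x_{k+1})]|\le\Gamma\eta_k\Big[\eta_kA+\alpha_kV+\alpha_kA(\tau+\eta+e^{-\beta t_k})\Big].$$

*Proof.* Write $h=\eta_k$ and $\alpha=\alpha_k$. Condition on the history before step $k$, and start the SDE from $x=x_k$. Here $O(\cdot)$ hides a factor $Cw(x)$. For $r\le h$, let $z_r=\zeta+(1-e^{-\beta r})y$, which is the teacher's path if the student stays at $\theta$.

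Call a random vector $v$ *small* if $\mathbb Ev=O(h)$ and $\|v\|_q=O(\sqrt h)$ for every $q$. By Lemma B.3 and Burkholder's inequality, $\Theta_r-\theta$ is small. By (4), so is $(Z_r-z_r)/\alpha$. By Assumption 1, so are $\theta_{k+1}-\theta$ and $(\zeta_{k+1}-z_h)/\alpha=\tilde\theta_k-\theta$.

For small $v,v'$, Taylor's formula gives
$$\mathbb E[\phi(\theta+v,z_h+\alpha v')-\phi(\theta+v,z_h)]=\alpha\nabla_\zeta\phi(\theta,z_h)\cdot\mathbb Ev'+O(\alpha hV)=O(\alpha hV).$$
At this cost, we replace the second argument of $\phi$ by $z_h$ for both processes. Define
$$J(\theta',z)=b(\theta',z)\cdot\nabla_\theta\phi(\theta',z_h)+\tfrac12a(\theta',z):\nabla_\theta^2\phi(\theta',z_h).$$
Its derivatives up to order $2$ are bounded by $CA$ times a polynomial weight. Itô's formula, followed by a Taylor expansion of $J$ around $(\theta,z_r)$, gives
$$\mathbb E\phi(\Theta_h,z_h)=\phi(\theta,z_h)+\int_0^hJ(\theta,z_r)\,dr+O(h^2A).$$

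The increment $\Delta=\theta_{k+1}-\theta$ has mean $hb(x)$ and second moment $ha(x)+O(h^2)$. By Assumption 1(b), $\mathbb E\Delta^{\otimes3}=O(h^2)$. A third-order expansion with fourth-order remainder gives
$$\mathbb E\phi(\theta_{k+1},z_h)=\phi(\theta,z_h)+hJ(\theta,\zeta)+O(h^2A).$$

The conditional one-step error is therefore $y\cdot\Psi(x)+O(h^2A+\alpha hV)$, where
$$\Psi(x)=\int_0^h(1-e^{-\beta r})\int_0^1\nabla_zJ\big(\theta,\zeta+v(z_r-\zeta)\big)\,dv\,dr .$$
The points $z_r$, including the $z_h$ inside $J$, are linear in $x$ with bounded coefficients. So $\Psi$ and $\nabla\Psi$ involve only non-pure derivatives of $\phi$ of order at most $3$, and $|\Psi|+|\nabla\Psi|\le Ch\alpha Aw$. Take expectations and apply Lemmas B.1 and B.2. ∎

*Proof of Theorem 2.1.* Fix $n$, and put $t=t_n$ and $r_k=t-t_{k+1}$. Telescoping gives
$$\mathbb Eg(X_t)-\mathbb Eg(x_n)=\sum_{k<n}\mathbb E\big[Q_{\eta_k}u_{r_k}(x_k)-u_{r_k}(x_{k+1})\big].$$
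By Proposition B.5, Lemma B.6 applies with $A=U(r_k)$ and $V=C(\tau U(r_k)+e^{-\beta r_k})$. Since $\alpha_k\tau\le\eta_k\le\eta$ and $\alpha_k\le1$, the error is at most
$$\Gamma\eta\sum_{k<n}\Big[\eta_kU(r_k)+\alpha_ke^{-\beta r_k}+U(r_k)\,\alpha_ke^{-\beta t_k}\Big].$$
The sums $\sum_k\alpha_ke^{-\beta r_k}$ and $\sum_k\alpha_ke^{-\beta t_k}$ both telescope to $1-e^{-\beta t}$. By (7), both $\sum_k\eta_kU(r_k)$ and $\max_kU(r_k)$ are at most $\Gamma$. The error is therefore at most $\Gamma\eta$. ∎

## Appendix C. Additional proofs

### C.1 Changing the momentum

**Lemma C.1.** Let $\Phi(\beta,t)=\mathbb Eg(X_t)$ for the SDE with rate $\beta$ started at $x_0$. Let $\beta'\le\beta$, $\tau'=1/\beta'$ and $t'\le t$. With $\Gamma$ computed from $(\beta,t)$,
$$|\Phi(\beta,t)-\Phi(\beta',t)|\le\Gamma\big(D(\tau,\tau')+|y_0|\,|e^{-\beta t}-e^{-\beta't}|\big), \tag{12}$$
$$|\Phi(\beta,t)-\Phi(\beta,t')|\le\Gamma\big(t-t'+|y_0|\,|e^{-\beta t}-e^{-\beta t'}|\big). \tag{13}$$

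*Proof.* Let $X'$ have rate $\beta'$, and let $u$ be defined with rate $\beta$. Itô's formula for $u_{t-r}(X'_r)$ gives
$$\Phi(\beta',t)-\Phi(\beta,t)=(\beta'-\beta)\int_0^t\mathbb E\big[(\Theta'_r-Z'_r)\cdot\nabla_\zeta u_{t-r}(X'_r)\big]dr .$$
By (6) and Lemma B.2 for the SDE, $\Phi$ is locally Lipschitz in $\beta$. Letting $\beta'\to\beta$ and using (7), we get, for almost every $\beta$,
$$\begin{aligned}
|\partial_\beta\Phi|&\le\Gamma\int_0^t\big(\tau U(t-r)+e^{-\beta(t-r)}\big)\big(\min(1,\tau)+|y_0|e^{-\beta r}\big)dr\\
&\le\Gamma\Big(\frac1{\beta(1+\beta)}+|y_0|\,te^{-\beta t}\Big).
\end{aligned}$$
Here we used $\int_0^tU(t-r)e^{-\beta r}dr\le\Gamma\min(1,\tau)$ and $\tau\min(1,\tau)\le2/(\beta(1+\beta))$.

Since $\nu$ is nondecreasing in $\beta$, integrating gives (12) with $\log\frac{1+\tau'}{1+\tau}$ in place of $D$. If $1+\tau'\le2(1+\tau)$, this logarithm is at most $3D$. Otherwise $D\ge1/3$, and (12) follows from the moment bound.

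Finally, Lemma B.2 gives $|\partial_t\Phi|=|\mathbb ELg(X_t)|\le\Gamma(1+|y_0|\beta e^{-\beta t})$, which integrates to (13). ∎

*Proof of Corollary 2.1.1.* Apply Theorem 2.1 to each run. Compare the two SDEs at time $j\kappa\eta$ using (12). Then compare the times $j\kappa\eta$ and $k\eta$, which differ by at most $\kappa\eta$, using (13). ∎

*Proof of Corollary 2.1.2.* The inequalities $0\le(1-e^{-v})^{-1}-v^{-1}\le1$ give $0\le1/\beta_0-\tau\le\eta$. With $\alpha=1-\rho$, we also have
$$0\le e^{-k\alpha}-\rho^k\le\tfrac12k\alpha^2e^{-(k-1)\alpha}\le\alpha .$$
Combine Theorem 2.1 with (12). ∎

### C.2 The examples

*Proof of Theorem 3.1.* Here $\ell=0$, so the upper bound is Corollary 2.1.1 in regime (iii). Let $\mathcal E$ denote the left side, and put $h=\kappa\eta$.

First consider the student. We have $(1-\eta)^\kappa\ge(1-h/2)^2=1-h+h^2/4$. At $j=\lceil1/h\rceil$, this gives
$$\mathcal E\ge(1-\eta)^{\kappa j}-(1-h)^j\ge j(1-h)^{j-1}h^2/4\ge h/16. \tag{14}$$

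Now consider the teacher. Since $\mathbb E\Theta_t=e^{-t}$ and $y_0\le0$, (4) gives
$$\mathbb EZ_t=m_\tau(t)+|y_0|e^{-t/\tau},\qquad m_\tau(t)=\int_0^\infty e^{-v}e^{-(t-\tau v)_+}dv .$$
Both summands are nondecreasing in $\tau$, so their changes cannot cancel. The function $m_\tau$ is $1$-Lipschitz in $t$ and solves $\tau m'=e^{-t}-m$ with $m(0)=1$. Its Laplace transform at $p>0$ is $(\tau+(1+p)^{-1})/(1+p\tau)$. Subtracting the transforms at $p=(1+\tau+\hat\tau)^{-1}$ gives
$$\sup_t|m_\tau(t)-m_{\hat\tau}(t)|\ge\frac{p\,|\tau-\hat\tau|}{(1+p)(1+p\tau)(1+p\hat\tau)}\ge\frac{D(\tau,\hat\tau)}3 .$$
Restricting $t$ to multiples of $h$ loses at most $2h$. Passing from the SDEs to the iterates loses at most $Ch$, by Theorem 2.1. Hence
$$\mathcal E\ge\max\Big\{\tfrac13D(\tau,\hat\tau),\ |y_0|\sup_j|\hat\rho^{\,j}-\rho^{\kappa j}|\Big\}-Ch .$$
By (14), $Ch\le16C\mathcal E$, and the lower bound follows. ∎

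*Proof of Proposition 3.2.* Let
$$A_\beta=\begin{pmatrix}-1&2\\ \beta&-\beta\end{pmatrix}.$$
The means are $\mathbb EX_t=e^{tA_\beta}x_0$ and $\mathbb Ex_k=(I+\eta A_{\beta_0})^kx_0$, with $\beta_0=(1-\rho)/\eta<\beta$. Both propagators have nonnegative entries.

The positive eigenvalue $\omega(\beta)$ of $A_\beta$ solves $\omega^2+(1+\beta)\omega=\beta$. It is strictly increasing in $\beta$ and satisfies $\bar\beta/3\le\beta/(2+\beta)\le\omega<1$. Its eigenvector $v=(2/(1+\omega),1)$ satisfies $v/2\le x_0\le v$ coordinatewise. Therefore
$$\mathbb EZ_{k\eta}\ge\tfrac12e^{\omega(\beta)k\eta},\qquad \mathbb E\zeta_k\le e^{\omega(\beta_0)k\eta}.$$
Since $\omega(\beta_0)<\omega(\beta)$, the claim holds for large $k$. ∎

*Proof of Corollary 3.3.* Following the change of variables in Bréhier (2022), set $\Theta=q+\varepsilon p$ and $Z=q$. This gives (2) with $\beta=\varepsilon^{-2}$ and bounded initial data.

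On step $k$, the integrator's student path is $\theta_k+vb(\zeta_k)+s(\zeta_k)(W_{t_k+v}-W_{t_k})$ for $0\le v\le\eta$. By (4), the integrator has the form (1), where $\tilde\theta_k$ is the average of this path with density proportional to $e^{\beta v}$. Assumptions 1(b) and 1(c) hold with constants independent of $\beta$, the latter by Minkowski's inequality. Theorem 2.1 in regime (i) completes the proof. ∎
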